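# Joint Root Densities and Finite-Root Rigidity via Coefficient Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when finitely many roots of a random power series have a joint density, and when they determine the series. Let $f(z)=\sum\alpha_nz^n$ have bounded i.i.d. real coefficients of Shannon entropy $H\in(0,\infty]$. Give a finite, conjugation-invariant set of nonzero roots the weight $\chi=\sum\log(1/|z|)$. For any number of real and nonreal roots, the joint root law is absolutely continuous on $\{\chi<H\}$ and singular elsewhere. Consequently, correlation functions of all orders exist exactly when $H=\infty$, which includes every nonatomic law. For finitely supported laws, the same threshold governs reconstruction. Almost surely, every set of roots with $\chi>H$ determines $f$ up to a factor $\pm z^m$, and no set with $\chi<H$ does. In particular, finitely many roots determine all the others.

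## 1 Introduction

### 1.1 Problem setting and open questions

Dispersion arguments in online algorithm design need the roots of a random equation to avoid small sets (Balcan, Dick, and Pegden, 2020). For the monic polynomial
$$P_d(x)=x^d+\sum_{n<d}\alpha_nx^n,\qquad \alpha_n\in[-R,R],$$
Balcan, Pegden, and Sharma (2026) asked which natural conditions on the coefficients guarantee this. Wang, Miao, Hu, and Liu (2026) proved that a linear interval-hitting bound is equivalent to bounded densities for the ordered real-root laws. Their equivalence allows singular coefficient laws. Their area formulas for testing it, however, need some coefficient to have a conditional density. They do not apply to independent singular coefficients, such as random signs or Cantor-distributed variables.

With discrete coefficients, all root laws are atomic at fixed degree, so the question concerns large degree. Inside the unit disc, the roots of $P_d$ converge to those of
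$$f(z)=\sum_{n\ge0}\alpha_nz^n .$$
This leads to two questions.

> *Which i.i.d. coefficient laws give the roots joint densities? Where densities fail, how much do the roots reveal about the coefficients?*

### 1.2 Answers to Questions 1–2

Let $H$ be the entropy of one coefficient. For real roots $x_1,\dots,x_r$ and roots $z_1,\dots,z_s$ in the upper half-plane, put
$$\chi=\sum_i\log\frac1{|x_i|}+2\sum_j\log\frac1{|z_j|}.$$

For Question 1, Theorem 3.6 shows that the joint law is absolutely continuous where $\chi<H$ and singular where $\chi>H$. The critical set has no mass. This holds for every nondegenerate bounded law and every $(r,s)$.

For Question 2, Theorem 4.4 shows that for finitely supported laws singularity comes with complete rigidity. One measurable rule recovers the whole coefficient sequence, up to sign and shift, from any root tuple with $\chi>H$. When $\chi<H$, every rule fails almost surely.

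### 1.3 Applications

The total weight of the roots is almost surely infinite. Hence all joint root laws have densities if and only if $H=\infty$, while a series with finitely supported coefficients is determined by finitely many roots. For random signs, a single nonreal root with $|z|<2^{-1/2}$ determines every coefficient up to a common sign. Section 5 also gives hitting bounds for several intervals at once, uniformly in the degree of $P_d$.

### 1.4 Related work

**Random power series.** For complex Gaussian coefficients, Peres and Virág (2005) computed all correlation functions. Ghosh and Peres (2017) studied rigidity in a different sense, in which the points outside a bounded region determine some statistics of those inside. Root sets for discrete coefficients were studied by Odlyzko and Poonen (1993). Their local resemblance to self-similar sets, which underlies our linearization, is described by Baez, Christensen, and Derbyshire (2023) and studied by Michelen and Yakir (2026). We use the theorem of Michelen and Yakir (2025) that nonzero roots are simple.

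**Bernoulli convolutions.** The values of $f$ at a fixed tuple have a self-affine law. We follow Shmerkin (2014) in splitting it into a factor of full entropy and a factor with Fourier decay. The passage from entropy to $L^q$ follows Shmerkin and Solomyak (2016). The decay argument is a variant of that of Erdős (1940) and Kahane (1971), which Solomyak (2021) extended to Lebesgue-almost every real diagonal system. Here the parameter is itself a random root tuple, so statements for Lebesgue-almost every parameter do not suffice.

**Entropy and rigidity.** Lemma 3.1 and Proposition 3.2 follow the scheme of Hochman (2014). The closest result is that of Rapaport and Ren (2024) for finitely many digits and distinct positive eigenvalues, and we use their induction on coordinates. We need complex eigenvalues and arbitrary digit laws, so we give full proofs. These borrow Gaussian smoothing from Breuillard and Varjú (2020), two-point decompositions from Varjú (2019), and the passage from entropy to variance from Kittle and Kogler (2024). Related rigidity statements for self-similar and invariant measures appear in Elekes, Keleti, and Máthé (2010) and Hochman (2012).

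## 2 Setup and root charts

The coefficients are i.i.d. with a law $\mu$ on $[-R,R]$ that is not a point mass, and $\mathbb P=\mu^{\mathbb N}$. Put $H=-\sum_a\mu\{a\}\log\mu\{a\}$ if $\mu$ is purely atomic, and $H=\infty$ otherwise. Write
$$f=f_m+z^mg_m,$$
where $f_m$ has degree less than $m$. The tail $g_m$ is a copy of $f$ independent of the prefix $\alpha_{<m}$.

Let $V=\mathbb R^r\times\mathbb C^s$, of real dimension $D=r+2s\ge1$. Products and functions act coordinatewise. The *spectrum* of $\mathbf z\in V$ is the list of its coordinates together with the conjugates of the last $s$. Call $\mathbf z$ *nonresonant* if no ratio of two entries of this list is a root of unity. Put $\chi_j=\log(1/|z_j|)$ for a real coordinate and twice this for a complex one, and let $\chi(\mathbf z)=\sum\chi_j$. Multiplication by $\mathbf z$ scales volume by $e^{-\chi(\mathbf z)}$.

Let $\Omega\subset V$ consist of the tuples with distinct coordinates, the first $r$ in $(-1,1)\setminus\{0\}$ and the rest in the open upper half-disc. A *root tuple* is a point $\mathbf z\in\Omega$ with $f(\mathbf z)=0$. The joint root law is the measure
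$$\Lambda_{r,s}(B)=\mathbb E\,\#\{\mathbf z\in B:f(\mathbf z)=0\}.$$
For fixed $\mathbf z$, let $\nu_{\mathbf z}$ be the law of $f(\mathbf z)\in V$.

A finite measure $\sigma$ with compact support in $\Omega$ is *diffuse* if there are $C,\kappa>0$ such that $\sigma\{|z_j-a|\le\rho\}\le C\rho^\kappa$ for all $j,a,\rho$.

**Lemma 2.1 (Root charts).** *There are countably many charts $(E,\zeta)$ from which, almost surely, every root tuple arises. Here $E$ is an event determined by a prefix $\alpha_{<n_0}$, and $\zeta$ is a root tuple defined on $E$. Each chart has the following properties.*

*(a) The law $\sigma$ of $\zeta$ on $E$ is diffuse. Almost surely $\zeta$ is nonresonant and $\chi(\zeta)\ne H$.*

*(b) For $m\ge n_0$ there is a root tuple $\zeta_m$ of $f_m$, determined by $\alpha_{<m}$. All coordinates of $\zeta$ and $\zeta_m$ have modulus in a fixed interval $[\theta_0,\theta]\subset(0,1)$. With $A_m=-\zeta_m^m/f_m'(\zeta_m)$, we have $|A_m|\asymp|\zeta_m|^m\asymp|\zeta|^m$ coordinatewise, and*
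$$A_m^{-1}(\zeta-\zeta_m)=g_m(\zeta_m)+O(m\theta^m).\tag{1}$$
*The implied constants are deterministic.*

**Lemma 2.2 (Sublevel sets).** *Let $\sigma$ be diffuse and $c,C>0$. There are $C',\kappa'>0$ such that every power series $F$ with $|F(0)|\ge c$ and coefficients bounded by $C$ satisfies $\sigma\{|F(z_j)|\le\varepsilon\}\le C'\varepsilon^{\kappa'}$ for all $j$ and $\varepsilon$.*

**Lemma 2.3 (Total weight).** *Almost surely $\sum\log(1/|z|)=\infty$, where the sum is over the nonreal roots of $f$.*

These lemmas are proved in Appendix A.

## 3 Joint root densities

### 3.1 Entropy of the values

Let $\lambda\in V$ have a spectrum of $D$ distinct points in the punctured unit disc, and write $\chi=\chi(\lambda)$. Let $X=\sum_{n\ge0}\lambda^n\xi_n$, where the $\xi_n\in V$ are bounded and i.i.d., and let $X_{<n}$ be the partial sum. For an independent standard Gaussian $U$ on $V$, define the mutual information and its increments
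$$I_n(Y)=I(Y;Y+\lambda^nU),\qquad \Delta_n(Y)=I_{n+1}(Y)-I_n(Y).$$
The increments $\Delta_n(X)$ increase to a limit $h\le\chi$ (Appendix B.1). Let $h_{-j}$ be this limit after deleting coordinate $j$, with value zero if no coordinate remains.

**Lemma 3.1 (Entropy increase).** *Suppose $h<h_{-j}+\chi_j$ for every $j$. For each $\delta>0$ there is $C_\delta$ such that, for all $N$ and all bounded $Y$ independent of $X$,*
$$I_N(Y)-I_0(Y)\le\delta N+C_\delta\bigl(1+I_N(X+Y)-I_N(X)\bigr).$$

**Proposition 3.2 (Entropy from separation).** *Suppose that for each coordinate projection $\pi_j$ there is an integer $C\ge2$ with $\liminf_n n^{-1}I_{Cn}(\pi_jX_{<n})\ge H'$. Then $h\ge\min\{H',\chi\}$.*

**Proof sketch.** At a scale where $Y$ has entropy, a sum of many copies of $Y$ contains an almost Gaussian component. The images of its direction under $\lambda$ span a whole coordinate, which forces a gain in entropy. The proposition applies this to the conditional laws of $X_{<n}$ on cells. See Appendix B.

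### 3.2 From values to roots

**Lemma 3.3 (Fourier decay).** *Let $\sigma$ be diffuse and $L\ge1$. For $\sigma$-almost every nonresonant $\mathbf z$, there is $\beta>0$ with $|\widehat{\nu_{\mathbf z^L}}(u)|=O(|u|^{-\beta})$.*

**Proposition 3.4 (Regularity of the values).** *Let $\sigma$ be diffuse. For $\sigma$-almost every nonresonant $\mathbf z$ with $\chi(\mathbf z)<H$, there are $C,\delta>0$ such that*
$$\|\nu_{\mathbf z}(\cdot+y)-\nu_{\mathbf z}\|_{\rm TV}\le C|y|^\delta\qquad(y\in V).\tag{2}$$

**Proposition 3.5 (Transfer).** *Let $\sigma$ be the law of a chart. If (2) holds with fixed constants on a set $G\subset\operatorname{supp}\sigma$, then $\sigma|_{\overline G}$ is absolutely continuous.*

**Theorem 3.6 (Density threshold).** *For every $(r,s)$, the measure $\Lambda_{r,s}$ is absolutely continuous on $\{\chi<H\}$, vanishes on $\{\chi=H\}$, and is singular on $\{\chi>H\}$.*

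**Proof sketch.** There are about $e^{Hm}$ typical prefixes, and each confines the tuple to a box of volume about $e^{-\chi m}$. This gives singularity. In the other direction, (1) and (2) show that the laws of successive smoothings $\zeta+\zeta^nU$ differ by a summable amount in total variation. See Appendix C.

## 4 Reconstruction from finitely many roots

In this section $\mu$ has finite support $\mathcal A$, and $\mathbb K$ is the countable field generated by $\mathcal A$. Call $\mathbf z\in\Omega$ *generic* if every finite $\mathcal B\subset\mathbb K$ admits $C_0,\eta>0$ with the following property. For all large $n$, all $j$, and all nonzero polynomials $F$ of degree less than $n$ with coefficients in $\mathcal B$:

- **(G1)** $|F(z_j)|\ge|z_j|^{C_0n}$.
- **(G2)** If $F(0)\ne0$ and $F$ has at most $\eta n$ nonzero coefficients, then $|F(z_j)|\ge|z_j|^{n/2}$.

Almost surely every root tuple is generic (Appendix D.1).

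**Lemma 4.1 (Near collisions).** *Let $\mathbf z$ be generic with $\chi(\mathbf z)>H$. Let $Q\in\mathbb K[z,z^{-1}]$ be nonzero, and put $c_Q=(1-Q(1))\int x\,d\mu$. There is $C_1$ with the following property.*

*For $N$ in an infinite set, let $(\alpha,\alpha^*)$ be a random pair of $\mathcal A$-valued sequences, depending on $N$, with series $f,f^*$. Suppose the laws of $\alpha_{<N}$ and $\alpha^*_{<N}$ have relative entropy $o(N)$ with respect to $\mu^N$, and*
$$f^*(\mathbf z)-Q(\mathbf z)f(\mathbf z)=s_N+\mathbf z^NO(1)$$
*with $s_N$ deterministic. Then the expected number of indices $0\le i<N/C_1$ at which the coefficient of $f^*-Qf$ differs from $c_Q$ is $o(N)$.*

**Lemma 4.2 (Decoding and affine rigidity).** *Let $\mathbf z$ be generic with $\chi(\mathbf z)>H$.*

*(a) There are $C,c>0$ and, for each $\varepsilon>0$, a Borel map $V\to\mathcal A$ that, with probability at least $1-C\varepsilon^c$, equals $\alpha_0$ on the whole $\varepsilon$-ball about $f(\mathbf z)$.*

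*(b) Let $a,t\in V$, with all coordinates of $a$ nonzero. If the law of $af(\mathbf z)+t$ is not singular with respect to $\nu_{\mathbf z}$, then $a=Q(\mathbf z)$ for some nonzero $Q\in\mathbb K[z,z^{-1}]$.*

**Proposition 4.3 (Shared roots).** *Let $(\alpha,\alpha^*)$ have any joint law whose two marginals are absolutely continuous with respect to $\mathbb P$. If $f$ and $f^*$ almost surely share a root tuple with $\chi>H$, then almost surely $f^*=\pm z^mf$ for some $m\in\mathbb Z$.*

Let $[f]$ be the multiple $\pm z^{-m}f$ that is a power series with positive constant term. Nonzero roots cannot distinguish $f$ from $[f]$.

**Theorem 4.4 (Reconstruction threshold).** *Let $\mu$ have finite support, and fix $(r,s)$.*

*(a) There is a Borel map $\mathsf R$ from $\Omega$ to nonzero power series with bounded coefficients such that, almost surely, $\mathsf R(\mathbf z)=[f]$ for every root tuple with $\chi(\mathbf z)>H$.*

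*(b) For every Borel map $\mathsf R$ between these spaces, almost surely $\mathsf R(\mathbf z)\ne[f]$ for every root tuple with $\chi(\mathbf z)<H$.*

**Proof sketch.** Magnifying near a shared tuple $\zeta$ produces an affine image of $\nu_\zeta$ that overlaps $\nu_\zeta$. Lemma 4.2 then forces $(f^*)'(\zeta)/f'(\zeta)=Q(\zeta)$. By Lemma 4.1 the series $(1-z)(f^*-Qf)$ is sparse, and a nonzero sparse series cannot vanish at a generic point. Part (b) applies Theorem 3.6 to a tuple with one more root. See Appendix D.

## 5 Applications

**Corollary 5.1 (Coefficient-law criterion).** *All the measures $\Lambda_{r,s}$ are absolutely continuous if and only if $H=\infty$. If $\mu$ has finite support, then almost surely finitely many roots determine $[f]$.*

*Proof.* If $H<\infty$, Lemma 2.3 supplies a root tuple with $\chi>H$. Apply Theorems 3.6 and 4.4. ∎

**Corollary 5.2 (Degree-uniform hitting).** *Let $\Theta_1,\dots,\Theta_r\subset(-1,1)$ be disjoint compact intervals with $\prod_i\min_{\Theta_i}|x|>e^{-H}$. For each $\varepsilon>0$ there are an event $\mathcal G$ of probability at least $1-\varepsilon$ and a constant $C$ such that, for all $d$ and all closed intervals $J_i\subset\Theta_i$,*
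$$\mathbb P(\mathcal G,\ P_d\text{ has a root in every }J_i)\le C\prod_i\Bigl(|J_i|+\max_{x\in J_i}|x|^d\Bigr).$$

*Proof.* Enlarge the $\Theta_i$ slightly. On their product, $\Lambda_{r,0}$ is finite (Appendix A.1) and has a density $\rho$. Let $\mathcal G$ be the event that $\rho\le M$ at every root tuple there and that $|f|+|f'|\ge1/M$ on the enlarged intervals. Roots are simple, so $\mathbb P(\mathcal G)\to1$ as $M\to\infty$.

A root $x\in\Theta_i$ of $P_d$ satisfies $|f(x)|=O(|x|^d)$. On $\mathcal G$, for large $d$, the series $f$ therefore has a root within $O(|x|^d)$ of $x$. Integrate the bound $\rho\le M$ over the resulting box. Bounded $d$ is absorbed into $C$. ∎

**Example 5.3 (Random signs).** Here $H=\log2$. The periodic series $(1-z+z^2+z^3+z^4)/(1-z^5)$ has a nonreal root of modulus $0.681\ldots<2^{-1/2}$. By Rouché's theorem, with positive probability a single nonreal root determines $f$ up to sign. A single real root almost surely does not, since its modulus is at least $1/2$.

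The event $\mathcal G$ in Corollary 5.2 is needed. With probability $4^{-n}$, one has $f_{3n}(x)=(1-x-x^2)F(x^3)$ for a polynomial $F$ with coefficients $\pm1$. At $x_0=(\sqrt5-1)/2$ we have $|F(x_0^3)|>1/2$. On this event $P_d$ has a root within $O(x_0^{3n})$ of $x_0$ for all $d\ge3n$, and $x_0^3<1/4$.

## 6 Conclusion

For bounded i.i.d. coefficients, comparing the weight of a root tuple with the coefficient entropy decides whether the tuple has a density. For finitely supported laws, the same comparison decides whether it determines the series. The constants in our proofs are not explicit. We do not treat dependent coefficients, or reconstruction for infinitely supported laws of finite entropy.

# Appendix

## A Proofs of the preliminary lemmas

### A.1 Small balls

Uniformly for $\theta_0\le|z|\le\theta$,
$$\sup_y\mathbb P(|f(z)-y|\le\rho)\le C\rho^\kappa.\tag{3}$$
To see this, choose $\eta>0$ and $p<1$ so that every interval of length $2\eta$ has $\mu$-mass at most $p$. Choose $L$ with $R\theta^L/(1-\theta^L)\le\eta/2$. Condition on the $\alpha_n$ with $L\nmid n$, and reveal $\alpha_0,\alpha_L,\dots$ in order. As long as $\rho\le\eta\theta_0^{Ll}/2$, the event confines $\alpha_{Ll}$ to within $\eta$ of an already determined number. Each such step has probability at most $p$, which proves (3).

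Jensen's formula bounds the number of roots in a compact subset of the disc by $C+C\log^+(1/|f(1/2)|)$. By (3) this has all moments, so $\Lambda_{r,s}$ is finite on compact sets.

### A.2 Proof of Lemma 2.1

**Construction.** A power series with nondegenerate i.i.d. coefficients of finite logarithmic moment almost surely has no multiple root in the punctured disc (Michelen and Yakir, 2025, Theorem 1.3).

Take closed discs $B_j$ with centres $b_j$ and radius $\rho$, numbers $a_j\ne0$, and an integer $n_0$, all with rational data. Require $b_j\in\mathbb R$ for $j\le r$ and $V\cap\prod B_j\subset\Omega$. Let $E$ be the event that every series $F$ extending $\alpha_{<n_0}$ with coefficients in $[-R,R]$ satisfies, for all $j$,
$$\sup_{B_j}|F'-a_j|\le|a_j|/4,\qquad |F(b_j)|\le\rho|a_j|/2 .$$
Then $z\mapsto z-F(z)/a_j$ is a contraction of $B_j$. So $F$ has exactly one root in $B_j$, which is real when $j\le r$. Taking $F=f$ and $F=f_m$ defines $\zeta$ and $\zeta_m$. Every tuple of simple roots arises from such data.

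**Part (b).** Work coordinatewise. From $f_m(\zeta)=-\zeta^mg_m(\zeta)$ we get $|\zeta-\zeta_m|\le C|\zeta|^m$. Hence
$$(\zeta/\zeta_m)^l=1+O(m\theta^m)\qquad(|l|\le3m).\tag{4}$$
Taylor's formula gives $f_m(\zeta)=f_m'(\zeta_m)(\zeta-\zeta_m)(1+O(\theta^m))$, and (1) follows.

**Part (a).** A root within $\rho$ of a point $a\in B_j$ forces $|f(a)|\le C\rho$. Thus (3) shows that $\sigma$ is diffuse.

Let $\omega\ne1$ satisfy $\omega^q=1$. The series $f(z)-f(\omega z)$ is almost surely nonzero and is independent of $(\alpha_{qn})_n$. At each of its countably many nonzero roots, $\sum_n\alpha_{qn}z^{qn}$ has no atoms, by (3). So almost surely there is no $z\ne0$ with $f(z)=f(\omega z)=0$. This proves nonresonance.

Finally, (1) gives
$$\chi(\zeta)-\chi(\zeta_m)=\langle u_m,g_m(\zeta_m)\rangle+|u_m|\,O(m\theta^m),$$
where $u_m\ne0$ depends only on $\alpha_{<m}$. The Vandermonde matrix of the spectrum is uniformly invertible, so $|\langle u_m,\zeta_m^n\rangle|\ge c|u_m|$ for some $n<D$. Given all other coefficients, the event $\chi(\zeta)=H$ confines $\alpha_{m+n}$ to an interval of length $O(m\theta^m)$. Its probability given $\alpha_{<m}$ is thus at most $p<1$ for large $m$. By Lévy's zero–one law it is null. ∎

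### A.3 Proof of Lemma 2.2

Let $\theta<1$ bound the moduli on $\operatorname{supp}\sigma$, and fix $\theta_1\in(\theta,1)$. Jensen's formula bounds the number of zeros of $F$ in $|z|<\theta_1$ by a constant $N_0$. Divide $F$ by the corresponding Blaschke product for that disc. The quotient is bounded, has no zeros, and has modulus at least $c$ at the origin. By Harnack's inequality it is bounded below on $|z|\le\theta$. For small $\varepsilon$, the sublevel set is therefore covered by $N_0$ discs of radius $O(\varepsilon^{1/N_0})$. Now use that $\sigma$ is diffuse. ∎

### A.4 Proof of Lemma 2.3

Let $\varepsilon=2^{-n}\to0$, and let $t\in[1,2]$ depend arbitrarily on $n$. By the Lindeberg theorem and local second-moment bounds, $\sqrt\varepsilon f(e^{it-\varepsilon u})$ converges in law, locally uniformly on $\operatorname{Re}u>0$, to a nonzero multiple of $\int_0^\infty e^{-uv}\,dB_v$. Here $B$ is complex Brownian motion. Conditioning on a fixed prefix does not change the limit.

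The support of the limit contains $(u-1)/(u+1)^2$, the Laplace transform of $(1-2v)e^{-v}$. By Rouché's theorem there is a root with $|u-1|<1/2$ with conditional probability at least a fixed $c>0$, for large $n$ and all $t$.

The values $t=1+l\varepsilon$, $0\le l<2^n$, give disjoint regions. With conditional probability at least $c/2$, at least $c2^{n-1}$ of them contain a root. These roots lie within $2\varepsilon$ of the unit circle and contribute at least $c/4$ to the sum. By Lévy's zero–one law, this almost surely happens for infinitely many $n$. ∎

## B Proofs of the entropy statements

### B.1 Basic properties

All variables have finite second moments. Write $H(\cdot)$ for Shannon entropy, $\operatorname{Ent}$ for differential entropy, and $\lfloor\cdot\rfloor$ for the unit lattice cell. We use three standard facts.

**(E1)** $I_n(Y)=H(\lfloor\lambda^{-n}Y\rfloor)+O_D(1)$. Indeed, given the cell, the noisy observation carries bounded information, and given the observation, the cell has bounded entropy. So a perturbation $\lambda^nO(1)$ changes $I_n$ by $O(1)$. Adding a discrete variable $Z$, possibly dependent, changes it by at most $H(Z)+O(1)$.

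**(E2)** We have $0\le\Delta_n\le\chi$, since $\lambda^nU$ is distributed as $\lambda^{n+1}U$ plus an independent Gaussian. Moreover
$$I_n(Y)-I_n(Y\mid W)=I(W;Y+\lambda^nU)$$
is nonnegative and nondecreasing in $n$. Hence conditioning cannot increase $I_n$ or $\Delta_n$, and adding an independent variable cannot decrease them.

**(E3)** For independent $Y,Y',Z$, with $Z$ of finite differential entropy,
$$\operatorname{Ent}(Y+Y'+Z)+\operatorname{Ent}(Z)\le\operatorname{Ent}(Y+Z)+\operatorname{Ent}(Y'+Z)$$
(Madiman, 2008).

Write $X=\xi_0+\lambda X'$, with $X'$ a copy of $X$. Then (E2) gives $\Delta_{n+1}(X)\ge\Delta_n(X)$. Thus $h$ exists and $I_n(X)=hn+o(n)$.

Put $\Gamma_n(Y)=I_n(X+Y)-I_n(X)$. For independent variables, (E3) and (E2) give
$$\Gamma_n(Y+Y')\le\Gamma_n(Y)+\Gamma_n(Y'),\qquad \Gamma_n(\lambda Y)\le\Gamma_{n-1}(Y)\le\Gamma_n(Y).\tag{5}$$

### B.2 Proof of Lemma 3.1

**Step 1: every Gaussian direction gains entropy.** Let $u$ be a unit vector with largest coordinate $u_j$. Let $\gamma,\gamma_i$ be independent standard real Gaussians. By interpolation on the spectrum, every unit vector in coordinate $j$ equals $p(\lambda)u$ for a real polynomial $p$ of degree less than $D$ with bounded coefficients.

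Therefore the covariance of $Z=\sum_{i<D}\gamma_i\lambda^iu$ dominates that of a fixed nondegenerate Gaussian in coordinate $j$. That Gaussian is an independent summand of $Z$, so the chain rule for $\operatorname{Ent}$ gives
$$I_m(X+Z)\ge(h_{-j}+\chi_j)m-o(m).$$
By (5), $\Gamma_m(Z)\le D\,\Gamma_m(\gamma u)$. Hence $\Gamma_m(\gamma u)\ge cm-o(m)$ uniformly in $u$, with $c>0$. Fix $m$ so large that
$$\Phi(Y):=\sum_{l<m}\Delta_l(X+Y)$$
satisfies $\Phi(\gamma u)\ge hm+3$ for every unit $u$.

**Step 2: sums of random signs gain entropy.** There is $\rho_0\in(0,1)$ such that
$$\Phi\Bigl(\sum\varepsilon_iv_i\Bigr)\ge hm+2$$
whenever the $\varepsilon_i$ are independent fair signs, $|v_i|\le\rho_0$, and $D\le\sum|v_i|^2\le D+1$.

Otherwise a sequence of counterexamples with $\rho_0\to0$ has a Gaussian subsequential limit whose covariance has trace at least $D$. This limit has some $\gamma u$ as an independent summand. The smoothed densities are uniformly bounded, converge pointwise, and have bounded second moments. Their entropies therefore converge, contradicting Step 1.

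**Step 3: entropy provides a random sign.** Suppose $\Delta_0(Y)\ge\delta$. Let $Y'$ be a conditionally independent copy of $Y$ given $S=Y+U$, and put $Z=(Y-Y')/2$. Let $b=\max_j|\lambda_j|^{-1}$, and let $U'$ be another standard Gaussian. Data processing and the Gaussian bound on entropy give
$$\delta\le I(Y;bY+U'\mid S)\le\tfrac12b^2\,\mathbb E|Y-\mathbb E[Y\mid S]|^2=b^2\,\mathbb E|Z|^2 .$$
Also $\mathbb E|Z|^4\le\mathbb E|U|^4$. By the Paley–Zygmund and Markov inequalities, $c\le|Z|\le1/c$ with probability at least $c$, where $c>0$ depends only on $\delta$ and $\lambda$. By exchangeability, $Y$ has the law of $(Y+Y')/2+\varepsilon Z$ with an independent fair sign $\varepsilon$.

Choose $t$ with $\max_j|\lambda_j|^t\le c\rho_0$. Take $K$ independent copies $Y_i$ in this representation and condition on everything except the signs. As $K\to\infty$, with probability tending to one uniformly in $Y$, some subfamily of the vectors $\lambda^tZ_i$ satisfies the conditions of Step 2. By (E2), for some $K=K(\delta)$,
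$$\Phi\bigl(\lambda^t(Y_1+\dots+Y_K)\bigr)\ge hm+1.\tag{6}$$

**Step 4: summation over scales.** Now let $Y$ be arbitrary, and let $\Sigma$ be a sum of $K$ independent copies. Suppose $t\le i<N-m$ and $\Delta_i(Y)\ge\delta$. The variable $X$ has a copy of $\lambda^{i-t}X$ as an independent summand, and $\Delta_l(X)\le h$. Applying (6) to $\lambda^{-i}Y$ gives
$$\sum_{i-t\le l<i-t+m}\bigl(\Delta_l(X+\Sigma)-\Delta_l(X)\bigr)\ge1 .$$
All these differences are nonnegative, and their sum over $l<N$ is at most $\Gamma_N(\Sigma)\le K\Gamma_N(Y)$. So at most $mK\Gamma_N(Y)+t+m$ indices $i<N$ have $\Delta_i(Y)\ge\delta$. Since $\Delta_i\le\chi$, the lemma follows. ∎

### B.3 Proof of Proposition 3.2

Induct on the number of coordinates, and suppose $h<\min\{H',\chi\}$. By induction $h_{-j}+\chi_j\ge\min\{H',\chi\}>h$, so Lemma 3.1 applies.

Write $\lambda^{-n}X=Y+X'$ with $Y=\lambda^{-n}X_{<n}$. Put $W=\lfloor Y\rfloor$ and $N=(C-1)n$, where $C$ is the constant for the first coordinate. By (E1), $H(W)=hn+o(n)$. Given $X'+Y+\lambda^NU$, the variable $W$ has bounded entropy. Hence
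$$I_N(X'+Y\mid W)\le I_{Cn}(X)-H(W)+O(1)=hN+o(n).$$
Apply Lemma 3.1 conditionally on $W$ and average. Since $\delta$ is arbitrary, $I_N(Y\mid W)=o(n)$. Therefore
$$I_{Cn}(\pi_1X_{<n})\le I_N(Y)\le H(W)+o(n)=hn+o(n).$$
This gives $h\ge H'$, a contradiction. ∎

## C Proof of the density threshold

### C.1 Proof of Lemma 3.3

By exhaustion, restrict $\mathbf z$ to a compact set on which the spectrum $\lambda_1,\dots,\lambda_D$ of $\mathbf z^L$ has distinct entries. We have
$$\widehat{\nu_{\mathbf z^L}}(u)=\prod_{n\ge0}\widehat\mu(t_n),\qquad t_n=\langle u,\mathbf z^{Ln}\rangle=\sum_lw_l\lambda_l^n,$$
with $\max|w_l|\asymp|u|$. Let $(t_n')$ come from a second pair $(\mathbf z',u')$. The difference of the two sequences satisfies a linear recurrence of order $2D$, with bounded coefficients and constant term bounded below. So for a fixed $C_2\ge2$,
$$|t_n-t_n'|\le C_2\max_{1\le i\le2D}|t_{n+i}-t_{n+i}'|.\tag{7}$$

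The function
$$\varphi(t)=(1-|\widehat\mu(t)|^2)^{1/2}=2^{-1/2}\|e^{it(\alpha_0-\alpha_1)}-1\|_{L^2}$$
is even, continuous, subadditive, and positive on $(0,\tau]$, where $\tau=1/R$. Put $\rho=\tau/C_2$, and choose $\eta>0$ with $\varphi>2\eta$ on $[\rho,\tau]$. Then $\{\varphi\le\eta\}$ splits into clusters of diameter at most $\rho$, and points of different clusters are more than $\tau$ apart. Partition its complement by a grid of mesh $\rho$. The *itinerary* of $(\mathbf z,u)$ records the cluster or grid piece containing each $t_n$.

Call $(\mathbf z,u)$ *$N$-bad* if $e^N\le|u|<e^{N+1}$ and $\varphi(t_n)>\eta$ for at most $\varepsilon N$ indices. For a suitable $C_3$ and all $n\ge C_3N$, the term $t_n$ lies in the cluster of $0$. Fix the exceptional indices and read the itinerary backwards. By (7), there is one choice at each ordinary index and there are $O(1)$ choices at each exceptional one. So $N$-bad pairs have at most $e^{O(\varepsilon\log(1/\varepsilon))N}$ itineraries.

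Fix a representative $(\mathbf z',u')$ of an itinerary, and put $p(x)=\prod_l(x-\lambda_l')$, a real polynomial. Any pair with this itinerary has $|t_n-t_n'|\le\rho$ for all $n$. Applying $p$ to the shift operator gives
$$\sum_lw_lp(\lambda_l)\lambda_l^n=O(1).$$
Inverting the Vandermonde matrix yields $|p(z_j^L)|=O(e^{-N})$ for some $j$. By Lemma 2.2, this set has $\sigma$-measure $O(e^{-\kappa'N})$.

For small $\varepsilon$ these bounds are summable over itineraries and over $N$. So almost every $\mathbf z$ belongs to no $N$-bad pair once $N$ is large. For such $\mathbf z$ and $e^N\le|u|<e^{N+1}$, the Fourier transform is at most $(1-\eta^2)^{\varepsilon N/2}$. ∎

### C.2 Proof of Proposition 3.4

It suffices to fix $H'<H$ and $L\ge2$ and to treat tuples with $L\chi(\mathbf z)<(L-1)H'$. Put $\lambda=\mathbf z^L$ and
$$X=\sum_{L\nmid n}\alpha_n\mathbf z^n .$$
This is a series of the form in Section 3.1. If $\nu'$ is its law, then $\nu_{\mathbf z}=\nu'*\nu_\lambda$.

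**Step 1: $X$ has full entropy.** The number $H$ is the supremum of the entropies of finite partitions. By inner regularity, there are disjoint compact sets $K_1,\dots,K_p$ of positive mass, with union $K$, such that
$$-\sum_i\mu(K_i)\log\frac{\mu(K_i)}{\mu(K)}\ge H' .$$
Let $K_0$ be the complement of $K$, omitted if it is null. Generate a coefficient as follows. Sample independent points $a_i$ from $\mu$ conditioned on $K_i$, and an independent index $J$ with probabilities $\mu(K_i)$. Output $a_J$. Reveal all the $a_i$ and whether $J=0$. Given these data, the coefficient takes at most $p$ uniformly separated values. Its conditional entropy is at least $H'$.

Do this independently for every coefficient. Given the revealed data, $X_{<n}$ is the value at $\mathbf z$ of one of at most $p^{Ln}$ polynomials. The difference of two of them is $z^bF(z)$, where $b<Ln$ and Lemma 2.2 applies to $F$. For a large constant $C$, the set of $\mathbf z$ at which some difference has modulus at most $2|z_j|^{LCn}$ has $\sigma$-measure $O(e^{-n})$.

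By Fubini, for almost every $\mathbf z$ the probability of such a collision tends to zero. Without a collision, the cell at scale $Cn$ determines the polynomial. So (E1) gives
$$I_{Cn}(\pi_jX_{<n})\ge(L-1)H'n-o(n).$$
Proposition 3.2 yields $h=\chi(\lambda)$, which we abbreviate to $\chi$.

**Step 2: an $L^q$ bound.** Let $U_0$ be uniform on the unit cube, and let $p_n$ be the density of $X_{<n}+\lambda^nU_0$. All the $p_n$ are supported in one ball about the origin, of radius $b$ say. Put $S_n=\int p_n^q$ for $1<q\le2$, and $Y_n=\lambda^{-n}X_{<n}$. Hölder's inequality gives
$$S_{n+m}=e^{(q-1)\chi n}\int\bigl(\mathbb E\,p_m(x-Y_n)\bigr)^qdx\le e^{(q-1)\chi n}S_m\,\mathbb E\,\psi(Y_n)^{q-1},$$
where $\psi(y)=\mathbb P(|Y_n-y|\le2b)$.

Let $(v_i)$ be the masses of $Y_n$ on the cells of any translate of the unit lattice. Bound $\psi$ by the sum over nearby cells and apply Hölder's inequality again. This gives $\mathbb E\,\psi(Y_n)^{q-1}\le C^{q-1}\sum v_i^q$, with $C$ independent of $q$. The average of $\sum v_i^q$ over translates is $e^{-(q-1)\chi n}S_n$. Hence
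$$S_{n+m}\le C^{q-1}S_nS_m .$$
As $q\downarrow1$,
$$\frac{\log S_m}{q-1}\to\int p_m\log p_m\le\chi m-H(\lfloor Y_m\rfloor)+O(1)=o(m).$$
Given $\varepsilon>0$, choose first $m$ and then $q$. We obtain $\|p_n\|_q=O(e^{\varepsilon n/q'})$, where $q'$ is the conjugate exponent.

Let $\phi_n$ be the density of $\lambda^nU$. A Gaussian density is dominated by a summable combination of indicators of unit cubes. So $\|\nu'*\phi_n\|_q=O(e^{\varepsilon n/q'})$ as well.

**Step 3: smoothing.** Write $\phi_n=\phi_{n+1}*\gamma_n$, where $\gamma_n$ is a centred Gaussian with exponentially small covariance. Convolution with $\nu_\lambda*(\delta_0-\gamma_n)$ has norm at most $2$ on $L^1$. By Lemma 3.3 it has norm $O(e^{-cn})$ on $L^2$, with $c>0$ independent of $\varepsilon$. By the Riesz–Thorin theorem,
$$\|\nu_{\mathbf z}*(\phi_{n+1}-\phi_n)\|_q=O(e^{(\varepsilon-2c)n/q'}).$$
Take $\varepsilon=c$. Then $\nu_{\mathbf z}$ has a density $\rho\in L^q$, and
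$$\|\rho(\cdot+y)-\rho\|_q\le Ce^{-cn/q'}+C|y|\max_j|\lambda_j|^{-n}.$$
Optimize over $n$. Since $\rho$ has compact support, (2) follows. ∎

### C.3 Proof of Proposition 3.5

Let $E_m$ be the event that $E$ occurs and $\operatorname{dist}(\zeta_l,G)\le C\theta^l$ for $n_0\le l\le m$. These events decrease, and $E_m$ is determined by $\alpha_{<m}$. For large $C$ they all contain $E\cap\{\zeta\in\overline G\}$.

Put $W_n=\zeta+\zeta^nU$. Choose $\tau\in(0,1/2)$ with $\theta^{1-\tau}\theta_0^{-\tau}<1$, and let $m=m(n)=\lceil(1-\tau)n\rceil$. Condition on a prefix in $E_m$. Choose $\mathbf w$ from a countable dense subset of $G$, within $O(\theta^m)$ of $\zeta_m$. For $l\in\{n,n+1\}$, (1) and (4) give
$$A_m^{-1}(W_l-\zeta_m)=g_m(\mathbf w)+e+b(1+e')U,\qquad b=A_m^{-1}\zeta_m^l.\tag{8}$$
Here $e$ and $e'$ are $O(m\theta^m)$ and independent of $U$. The vector $b$ is determined by the prefix, and its coordinates have modulus between $c\theta_0^{\tau n}$ and $C\theta^{\tau n}$.

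Condition also on the tail and compare two Gaussians. Deleting $e$ and $e'$ changes the law of (8) by $O(m\theta^m\theta_0^{-\tau n})$ in total variation. By (2), then deleting $bU$ changes it by $O(\theta^{\delta\tau n})$. So for both values of $l$, the law of (8) is exponentially close to $\nu_{\mathbf w}$.

Let $\sigma_n$ be the law of $W_n$ on $E_{m(n)}$, which is absolutely continuous. We have shown that $\sigma_{n+1}\le\sigma_n+\epsilon_n$, where $\epsilon_n$ is an absolutely continuous measure of exponentially small mass. Hence one finite absolutely continuous measure dominates all the $\sigma_n$. It also dominates the laws of $W_n$ on $E\cap\{\zeta\in\overline G\}$, and therefore their weak limit $\sigma|_{\overline G}$. ∎

### C.4 Proof of Theorem 3.6

A set is $\Lambda_{r,s}$-null exactly when it is null in every chart, so fix a chart. Lemma 2.1 handles $\{\chi=H\}$. By Proposition 3.4, countably many sets $G$ as in Proposition 3.5 cover almost all of $\{\chi<H\}$. This proves absolute continuity there.

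Now let $H<\infty$ and $\varepsilon>0$. Consider the prefixes of length $m$ that have probability at least $e^{-(H+\varepsilon)m}$ and satisfy $\chi(\zeta_m)\ge H+2\varepsilon$. Their boxes $\zeta_m+\zeta_m^mO(1)$ have total volume $O(e^{-\varepsilon m})$. By the law of large numbers, almost surely on $\{\chi(\zeta)>H+2\varepsilon\}$, the tuple $\zeta$ lies in one of these boxes for all large $m$. The set of such points is Lebesgue-null. Let $\varepsilon\downarrow0$. ∎

## D Proof of the reconstruction threshold

### D.1 Generic tuples

In (G1), divide by the largest power of $z$ that divides $F$. Lemma 2.2 and a union bound over $|\mathcal B|^n$ polynomials give summable exceptional measures when $C_0$ is large. In (G2) there are only $e^{O(\eta\log(1/\eta))n}$ polynomials, so the same holds when $\eta$ is small. By Borel–Cantelli, almost every tuple is generic under any diffuse measure.

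Dividing by a power of $z$ and truncating, we obtain from (G2):

**(G3)** Let a nonzero series $\sum_{i\ge i_0}F_iz^i$ have coefficients in a finite subset of $\mathbb K$. If its nonzero coefficients have lower density zero, it does not vanish at a generic tuple.

### D.2 Proof of Lemma 4.1

Use Section 3.1 with $\lambda=\mathbf z$ and $X\sim\nu_{\mathbf z}$. By (G1), Proposition 3.2 applies with $H'=H$ to every subtuple. Also $h\le H$ by (E1). Hence
$$h=H<\min\{H+\chi_j,\chi\}\le h_{-j}+\chi_j,$$
and Lemma 3.1 applies.

Marton's inequality states that a law $q$ on $\mathcal A^n$ can be coupled with $\mu^n$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(q\|\mu^n)/2}$. We use it in the following form.

**(M)** Suppose a word of length at most $N$ has expected conditional relative entropy $o(N)$ given $W$. Then it differs in $o(N)$ places, on average, from an i.i.d. word independent of $W$. The difference of the two words has entropy $o(N)$.

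Put $n=\lceil N/C_1\rceil$ and
$$F=f_n^*-Qf_n,\qquad T=Q(\mathbf z)^{-1}\mathbf z^{-n}\bigl(s_N-F(\mathbf z)\bigr).$$
Here $Q(\mathbf z)$ is invertible by (G1). The hypothesis becomes
$$g_n(\mathbf z)+T=Q(\mathbf z)^{-1}g_n^*(\mathbf z)+\mathbf z^{N-n}O(1).\tag{9}$$
In particular, $T$ is bounded.

**Step 1.** By (M) and (E1), $H(\alpha^*_{<n})\le nH+o(N)$, and the cell $\lfloor\mathbf z^{-n}f_n^*(\mathbf z)\rfloor$ has entropy at least $nH-o(N)$. Since $T$ is bounded, $\alpha_{<n}$ determines this cell up to $O(1)$ choices. Thus
$$H(\alpha^*_{<n}\mid\alpha_{<n})=o(N).$$

**Step 2.** By Step 1 and the chain rule, the word $\alpha_{[n,N)}$ has expected conditional relative entropy $o(N)$ given both prefixes. These determine $T$. For $X$ independent of $T$, (M), (E1) and (9) give
$$I_{N-n}(X+T)\le H(\alpha^*_{[n,N)})+o(N)\le(N-n)H+o(N).$$
Lemma 3.1 now gives $I_{N-n}(T)=o(N)$.

**Step 3.** If $C_1$ is large, (G1) shows that distinct values of the Laurent polynomial $F$ give distinct cells $\lfloor\mathbf z^{n-N}T\rfloor$. Hence $H(F)=o(N)$.

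Both prefixes therefore have expected conditional relative entropy $o(N)$ given $F$. By (M),
$$\sum_{i<n}\mathbb E\Bigl|\mathbb E[\alpha_i\mid F]-\int x\,d\mu\Bigr|=o(N),$$
and likewise for $\alpha^*$. Apart from $O(1)$ boundary indices, $F_i=\alpha_i^*-\sum_lQ_l\alpha_{i-l}$, which is also the $i$th coefficient of $f^*-Qf$. Taking conditional expectations given $F$ yields $\sum_{i<n}\mathbb E|F_i-c_Q|=o(N)$. The $F_i$ range over a fixed finite set, so the lemma follows. ∎

### D.3 Proof of Lemma 4.2

**Part (a).** For a cell $v$ and $b\in\mathcal A$, let $B(v,b)$ be the event that $\alpha_0=b$ and $\lfloor\mathbf z^{-N}f(\mathbf z)\rfloor$ is within $\ell^\infty$-distance $1$ of $v$. Let $b(v)$ maximize its probability, and put
$$w_N=\sum_v\sum_{b\ne b(v)}\mathbb P(B(v,b)).$$
If $\varepsilon\le\min_j|z_j|^N$, the map $y\mapsto b(\lfloor\mathbf z^{-N}y\rfloor)$ fails with probability at most $w_N$. So it suffices to show that $w_N$ decays exponentially.

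Otherwise $w_N\ge e^{-o(N)}$ along a subsequence. Draw $(v,b)$, with $b\ne b(v)$, with probability $\mathbb P(B(v,b))/w_N$. Draw $\alpha$ from $\mathbb P$ conditioned on $B(v,b)$, and $\alpha^*$ from $\mathbb P$ conditioned on $B(v,b(v))$. By the maximality of $b(v)$, both marginals are at most $O(1/w_N)\,\mathbb P$.

Lemma 4.1 applies with $Q=1$ and $s_N=0$. For $n=\lceil N/C_1\rceil$, with positive probability $f_n^*-f_n$ has at most $\eta n$ nonzero coefficients. Its constant term is nonzero, and its value at $z_1$ is $O(|z_1|^n)$. This contradicts (G2).

**Part (b).** First consider translations. Suppose $\nu_{\mathbf z}$ and its translate by $y$ are not mutually singular. Lifting their common part gives a coupling with marginals at most $C\mathbb P$ in which $F=f^*-f$ satisfies $F(\mathbf z)=y$. By Lemma 4.1, the expected density of nonzero coefficients of $F$ is zero.

The difference of two independent copies of $F$ vanishes at $\mathbf z$. By Fatou's lemma and (G3) it is zero, so $F$ is deterministic. If a nonzero value occurred infinitely often among its coefficients, the law of large numbers along those indices would fail for $\alpha$ or for $\alpha^*$. Hence $y=F(\mathbf z)$ for a polynomial $F$ over $\mathbb K$.

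Now choose a set $S$ with $\nu_{\mathbf z}(S)>0$ such that the image of $\nu_{\mathbf z}|_S$ under $x\mapsto ax+t$ is absolutely continuous with respect to $\nu_{\mathbf z}$. Resampling $\alpha_n$ changes the event $\{f(\mathbf z)\in S\}$ with probability tending to zero as $n\to\infty$. So for some $n$ and some nonzero $b\in\mathcal A-\mathcal A$, with positive probability resampling adds $b$ to $\alpha_n$ and both values lie in $S$.

Their images under $x\mapsto ax+t$ differ by $y=ab\mathbf z^n$. Thus $\nu_{\mathbf z}$ and its translate by $y$ are not mutually singular, and $a=F(\mathbf z)/(b\mathbf z^n)$. ∎

### D.4 Proof of Proposition 4.3

We show that, with positive probability, $f^*=Qf$ for some $Q\in\mathbb K[z,z^{-1}]$. The hypotheses survive conditioning on any event of positive probability, so this then holds almost surely. By symmetry, also $f=Q^*f^*$. Hence $QQ^*=1$ and $Q=cz^m$. Both sequences take every value in $\mathcal A$ infinitely often, so $c\mathcal A=\mathcal A$ and $c=\pm1$.

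By conditioning, we may assume the following:

- Both marginals are at most $C\mathbb P$.
- The shared tuple $\zeta$ is generic and comes from fixed charts for $f$ and $f^*$.
- The tuple $\zeta$ lies in the closure of a set $G$, inside the range of these charts, on which Lemma 4.2(a) holds with fixed constants.

A star marks the objects attached to $f^*$.

**Step 1: each prefix almost determines the other.** Let $n_0\le i<m$. Using only $\alpha^*_{<i}$, choose $\mathbf w\in G$ within $O(\theta^i)$ of $\zeta_i^*$. By Lemma 2.1(b),
$$(A_i^*)^{-1}(\zeta_m-\zeta_i^*)=g_i^*(\mathbf w)+O(i\theta^i+\theta^{m-i}).$$
The left side depends only on $\alpha_{<m}$ and $\alpha^*_{<i}$. Apply to it the decoder at $\mathbf w$ to predict $\alpha_i^*$.

The exceptional event in Lemma 4.2(a) depends only on $\alpha^*$. So the prediction fails with probability $O((i\theta^i+\theta^{m-i})^c)$. Fano's inequality and the chain rule give
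$$H(\alpha^*_{<m}\mid\alpha_{<m})=O(1),\tag{10}$$
uniformly in $m$. The same holds with the sequences exchanged.

**Step 2: a stationary limit.** Put
$$a=(f^*)'(\zeta)/f'(\zeta),\qquad t_m=g_m^*(\zeta)-a\,g_m(\zeta).$$
By (1) and (4), the bounded triple $(\zeta,a,t_m)$ is within $O(m\theta^m)$ of
$$\Xi_m=\bigl(\zeta_m,\ A_m/A_m^*,\ (\zeta_m-\zeta_m^*)/A_m^*\bigr),$$
which depends only on the two prefixes. By (10) and the chain rule, the law of $(\Xi_m,\alpha_{\ge m})$ has bounded relative entropy with respect to $\operatorname{Law}(\Xi_m)\otimes\mathbb P$. The same holds for $\alpha^*$.

Choose $m$ uniformly from $\{n_0,\dots,M\}$. Let $(\zeta,a,t,\beta,\beta^*)$ be a subsequential limit in law of $(\zeta,a,t_m,\alpha_{\ge m},\alpha^*_{\ge m})$ as $M\to\infty$. The pair $(\zeta,a)$ keeps its original law, and $(\beta,\beta^*)$ is stationary under the shift. The corresponding series satisfy
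$$f_{\beta^*}(\zeta)=a\,f_\beta(\zeta)+t.\tag{11}$$
Relative entropy is jointly convex and lower semicontinuous. So, given $(\zeta,a,t)$, each of $\beta$ and $\beta^*$ almost surely has finite relative entropy with respect to $\mathbb P$. In particular their conditional laws are absolutely continuous. By (11) and Lemma 4.2(b), almost surely $a=Q(\zeta)$ for some nonzero $Q\in\mathbb K[z,z^{-1}]$.

**Step 3: an identity of series.** There are countably many $Q$. Condition the original coupling on $a=Q(\zeta)$ for one of them, and repeat Steps 1 and 2. Apply Lemma 4.1 to (11), conditionally on $(\zeta,a,t)$. By dominated convergence, the coefficients of $f_{\beta^*}-Qf_\beta$ that differ from $c_Q$ have expected density zero. By stationarity, each coefficient of large index equals $c_Q$ almost surely.

Return to the original coupling. Along the chosen subsequence, the expected proportion of indices $i\le M$ with $(f^*-Qf)_i\ne c_Q$ tends to zero. By Fatou's lemma, the nonzero coefficients of $(1-z)(f^*-Qf)$ almost surely have lower density zero. This series vanishes at $\zeta$, so (G3) gives $f^*=Qf$. ∎

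### D.5 Proof of Theorem 4.4

**Part (a).** Assume $\Lambda_{r,s}\{\chi>H\}>0$, since otherwise there is nothing to prove. For each chart, take the law of $(\alpha,\zeta)$ on $E\cap\{\chi(\zeta)>H\}$. Sum these laws with positive summable weights and normalize.

Draw $\zeta$ from this probability measure, and then two conditionally independent sequences $\alpha,\alpha^*$ given $\zeta$. Proposition 4.3 gives $[f]=[f^*]$ almost surely. So the conditional law of $[f]$ given $\zeta$ is a point mass, which defines the Borel map $\mathsf R$. Every chart has positive weight, so $\mathsf R$ is almost surely correct in all charts at once.

**Part (b).** The set of pairs $(\mathbf z,z')\in\Omega\times\mathbb C$ for which $z'$ is a root of $\mathsf R(\mathbf z)$ in the unit disc has countable sections, and hence is Lebesgue-null. Suppose $\mathsf R(\mathbf z)=[f]$ for a root tuple with $\chi(\mathbf z)<H$. By Lemma 2.3, $f$ has a further root $z'$ in the upper half-disc so close to the unit circle that $\chi(\mathbf z,z')<H$. Then $(\mathbf z,z')$ is a root tuple in that null set. By Theorem 3.6 for $(r,s+1)$, this has probability zero. ∎
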